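# Random Gilbert–Varshamov Codes Beyond the Rate Condition: Symmetry Breaking at Low Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized random Gilbert–Varshamov (RGV) construction is guaranteed to succeed below the Gilbert–Varshamov rate $\tau$ of its distance function. We ask what happens when it is left running. For a fixed composition, an additive distance and sufficiently small $\tau$, the answer depends on whether the distance is of negative type. If it is, the set of admissible sequences becomes an exponentially small part of the type class within $e^{n\tau+o(n)}$ steps. If it is not, then with high probability the construction breaks the symmetry between coordinates and reaches rate $\tau+c\tau/\log(1/\tau)$, where $c>0$ depends only on the composition and the distance. As a consequence, on every strictly positive discrete memoryless channel whose Bhattacharyya distance is not of negative type, RGV codes of sufficiently low rate exceed the expurgated exponent of their composition.

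## I. Introduction

At low rates, expurgation improves on independent random coding [3], [4]. The RGV construction of Somekh-Baruch, Scarlett and Guillén i Fàbregas [1] obtains the same improvement without deleting anything. It draws each codeword uniformly from the sequences of a type class whose distance from all earlier codewords exceeds a threshold $\Delta$. We call this set of sequences the *pool*.

Truong and Guillén i Fàbregas [2] studied the typical exponent of the ensemble under generalized likelihood decoding. Both papers find that the best distance function is the negative mutual information, which yields an expurgated exponent. Both assume a *rate condition*: the rate lies below the Gilbert–Varshamov rate $\tau$, so that the pool is always almost the whole type class. We ask whether this condition reflects a real limit of the construction.

Work on greedy packing suggests that it does. In graphs of large girth or small codegrees, the known lower bounds for random greedy and nibble methods gain a logarithm of the degree over the Gilbert–Varshamov count [6]–[8]. For codes, this is a factor of order $n$, as in the bound of Jiang and Vardy [9], and it does not change the rate. Greedy processes are known to develop structure when there is a boundary [10], or when the first few draws are decisive [11]. Neither applies here: all sequences of the type class are equivalent, and each draw excludes an exponentially small fraction of them.

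We show that the rate condition can nevertheless be passed by an exponential factor. The criterion is the failure of negative type, a property that entered expurgated bounds through Jelinek's work [12]. When it fails, codes above the rate $\tau$ were known to exist, by time sharing between compositions [13]. What is new is that the RGV construction finds such codes unaided.

### A. Contributions

- For additive distances and small $\tau$, we prove that the construction passes the rate $\tau$ with a pool of nearly full exponential size if and only if the distance is not of negative type (Theorem 1).
- We identify the mechanism. Sampling noise in the early codewords is amplified until it selects a random half-space, in which the construction continues.
- We deduce that the optimality statements of [1], [2] fail without the rate condition (Corollary 1). The comparison is at fixed composition, and we claim no new bound on the reliability function.

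The proof is a form of the differential equation method [14], carried through an instability. That negative eigenvalues destabilize a uniform state is familiar from the physics of fluids [15]. The high-order expansion in Appendix F follows an idea of Grenier [16].

### B. Notation

The composition $Q$ is rational and positive on a finite alphabet $\mathcal X$. The length $n$ runs through the values for which the type class $T=\mathcal T(Q)$ is nonempty. We write $\langle f\rangle$ for the average of $f$ over $T$, and $\|f\|$ for the maximum norm. The *measure* of $S\subset T$ is $\langle 1_S\rangle$. Logarithms are natural, and w.h.p. means with probability tending to one.

The constants $c$ and $C$ depend only on $Q$ and the distance, unless stated otherwise. Estimates as $n\to\infty$ may also depend on $\Delta$.

We use two standard martingale results.

- *Freedman's inequality* [17]. A martingale starting at zero, with jumps at most $J$ and predictable variation at most $V$, ever exceeds $\lambda$ in absolute value with probability at most $2e^{-\lambda^2/(2V+2J\lambda)}$.
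- *Central limit theorem* [18]. Vector martingales starting at zero, with uniformly vanishing jumps and terminal predictable covariation tending to the identity in probability, have asymptotically standard normal terminal values.

When we apply these using bounds that hold w.h.p., the martingale is stopped when one of the bounds first fails.

### C. Structure of the Paper

Section II recalls the error exponents. Section III describes the ensemble and states its properties. Section IV states and proves the main result. The lemmas are proved in the Appendices.

## II. Preliminaries

Let $W$ be a discrete memoryless channel with positive entries. Its Bhattacharyya distance is $d_B(a,b)=-\log\sum_y\sqrt{W(y|a)W(y|b)}$. We consider maximum likelihood (ML) decoding, and the generalized likelihood decoder (GLD) [5]. The latter selects a codeword with probability proportional to its likelihood raised to a power $\beta\ge1/2$.

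Put $\mathsf g(P_{XY})=\beta\,\mathbb E_P\log W(Y|X)$. The optimal exponents in [1] and [2] are, respectively,
$$E_{\rm CK}(R,Q)=\min_{\mathsf g(P_{X'Y})\ge \mathsf g(P_{XY})}\big\{D(P_{Y|X}\|W|Q)+[I(X';X,Y)-R]_+\big\},$$
$$E_{\rm ex}(R,Q)=\min\big\{D(P_{Y|X}\|W|Q)+I(X';X,Y)-R+[\max\{\mathsf g(P_{XY}),\alpha(R,P_Y)\}-\mathsf g(P_{X'Y})]_+\big\}.$$
Both minima are over $P_{XX'Y}$ with $P_X=P_{X'}=Q$ and $I(X;X')\le R$. Here $\alpha(R,P_Y)$ is the maximum of $\mathsf g(P_{\tilde XY})-I(\tilde X;Y)+R$ over couplings of $Q$ and $P_Y$ with $I(\tilde X;Y)\le R$.

## III. RGV Random Codebook Ensembles and Properties

### A. RGV Random Codebook Ensembles

Let $d$ be a symmetric real function on $\mathcal X^2$, and put $d(x,y)=\frac1n\sum_i d(x_i,y_i)$. Define
$$B(x)=\{y\in T:d(x,y)\le\Delta\},\qquad p=\langle1_{B(x)}\rangle,\qquad \tau=\min_{P_X=P_{X'}=Q,\ \mathbb E_Pd\le\Delta}I(X;X').$$
The pool is initially $T$. At each step, a codeword $x$ is drawn uniformly from the pool, and $B(x)$ is removed. The rate condition of [1], [2] is $R<\tau$. Let $M_\varepsilon$ be the number of codewords drawn when the measure of the pool first falls below $e^{-n\varepsilon}$.

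**Definition 1.** The distance $d$ is of *negative type* if $\sum_{a,b}c_ac_b\,d(a,b)\le0$ whenever $\sum_ac_a=0$.

With $X,X'$ independent of law $Q$, put
$$\bar d=\mathbb E\,d(X,X'),\qquad \tilde d(a,b)=d(a,b)-\mathbb E\,d(a,X')-\mathbb E\,d(X,b)+\bar d,\qquad\sigma^2=\mathbb E\,\tilde d(X,X')^2.$$
We assume $\sigma>0$, since otherwise $d$ is constant on $T\times T$.

For small $s>0$, the implicit function theorem gives $\varphi=O(s^2)$ such that
$$P^*(a,b)=Q(a)Q(b)\kappa(a,b),\qquad \kappa(a,b)=e^{\varphi(a)+\varphi(b)-s\tilde d(a,b)},$$
has both marginals equal to $Q$. We parametrize the thresholds just below $\bar d$ by $\Delta=\mathbb E_{P^*}d$. Every coupling $P$ of $Q$ with itself satisfies
$$I_P(X;X')-D(P\|P^*)=\mathbb E_P\log\kappa=I_{P^*}(X;X')+s(\Delta-\mathbb E_Pd).\tag{1}$$
Thus $P^*$ attains $\tau$, and
$$\Delta=\bar d-s\sigma^2+O(s^2),\qquad\tau=\tfrac12s^2\sigma^2+O(s^3).\tag{2}$$

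We also regard $P^*$ as a Markov operator on $L^2(Q)$. Its nontrivial eigenvalues are $O(s)$.

- If $d$ is of negative type, all eigenvalues are nonnegative by Schoenberg's theorem, and we put $\mu=0$.
- Otherwise, $\tilde d$ has a positive eigenvalue on $L^2(Q)$. The least eigenvalue of $P^*$ is then $-\mu$, with $cs\le\mu\le Cs$.

### B. Properties of RGV Codebooks

Throughout, $s$ is sufficiently small. Put $k_x=1_{B(x)}/p$ and $Kf(x)=\langle k_xf\rangle$. Then $K$ is a symmetric Markov operator on $T$.

**Lemma 1.** We have $p=e^{-n\tau+O(\log n)}$ and
$$k_x(y)\le n^C\prod_i\kappa(x_i,y_i).\tag{3}$$
Moreover, there is a symmetric relation on $T$, called *nearness*, with two properties.

1. The set $N(x)$ of sequences near $x$ has measure at most $e^{-c_0n}$, where $c_0\in(0,1]$ depends only on $Q$ and $d$.
2. If $j\le3$ and no two of $x^1,\dots,x^j$ are near, then $\langle k_{x^1}\cdots k_{x^j}\rangle\le p^{-0.01}$.

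A function has *degree at most $j$* if it is a sum of functions of at most $j$ coordinates each. Let $\mathcal L$ be the space of functions of degree at most one.

**Lemma 2.**

1. $K$ maps $f(y_i)$ to $(\bar Pf)(x_i)$, where $\bar P=P^*+O(n^{-1/3})$ is $Q$-reversible.
2. The eigenvalues of $K$ on $\mathcal L^\perp$ are at least $-\mu/4-o(1)$.
3. If $f$ is a combination of eigenfunctions with eigenvalues at least $-\theta$, where $\theta\ge0$, then $\|e^{-tK}f\|\le e^{\theta t+O(\log^2n)}\|f\|$ for $0\le t\le n$.
4. If $\mu>0$ and $f$ has degree at most a fixed $j$, then $\|e^{-tK}f\|=O(e^{1.1\mu t}\|f\|)$ for $t\ge0$.

**Continuous time.** Let each member of the pool $A_t$ be drawn at rate $e^t/(p|T|)$. The resulting sequence of codewords has the RGV law. Define
$$u_t=e^t1_{A_t},\qquad v_t=Ku_t,\qquad H_t=\int_0^t(v_{t'}-1)\,dt'.$$
A sequence $y$ leaves the pool at rate $v_t(y)$, and the total rate of draws is $\langle u_t\rangle/p$.

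Let $\mathcal E_t$ be the union of the sets $N(x)$ over the codewords drawn by time $t$. For a function considered at time $t$, let $\|\cdot\|_*$ be its maximum norm outside $\mathcal E_t$. For each $y$, the process
$$m_t(y)=1\{y\in A_t\setminus\mathcal E_t\}\exp\int_0^tp^{-1}\langle u_{t'}1_{B(y)\cup N(y)}\rangle\,dt'$$
is a martingale with mean one.

Fix a small $\varepsilon>0$. A quantity is *tame* if it is at most $e^{C'\varepsilon n}$ in absolute value, for an absolute constant $C'$. It is *negligible* if it is a tame multiple of $e^{-c_0n}$, and $\nu$ denotes any such quantity. We choose $\varepsilon$ so small that every $\nu$ below is at most $e^{-c_0n/2}$. We then choose $s$ so small that $1/p\le e^{\varepsilon n/2}$ and $e^{-c_0n/2}\le p^{10}$.

Let $\varsigma$ be the first time at which one of the following occurs:

- $t=2\varepsilon n$;
- $\|H_t\|_*\ge\sqrt n$;
- the number of draws reaches $e^{3\varepsilon n}$;
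- $\langle m_t1_{B(x)}1_{B(x')}\rangle>p^{1.9}$ for some $x,x'$ that are not near.

Up to time $\varsigma$, the functions $u_t$, $m_t$, $H_t$ and $e^{-H_t}$ are tame, and $\mathcal E_t$ has negligible measure. A tame function supported on $\mathcal E_t$ therefore contributes $\nu$ to an average or to a value of $K$. Also
$$u_t=(1+\nu)\,m_te^{-H_t}\le2e^{\sqrt n}m_t\quad\text{outside }\mathcal E_t.\tag{4}$$

A *test family* is a deterministic family with $e^{O(n^2)}$ members. Put $\zeta=p^{0.48}$.

**Lemma 3.** W.h.p., $\varsigma$ is caused by one of the first two events. For given test families, the following hold w.h.p. for all members and all $t\le\varsigma$.

1. For tame $\phi\ge0$, we have $\langle\phi m_t\rangle\le3\langle\phi\rangle+\nu$.
2. Let $(\phi,S)$ be a pair with $\phi$ tame, $\langle|\phi|\rangle\le p^{-0.1}$, $\langle1_S\rangle\le p^3$, and $\langle|\phi|1_{B(y)}\rangle\le p^{0.99}$ for $y\notin S$. If no codeword has been drawn from $S$, then $|\langle\phi(m_t-1)\rangle|\le\zeta$.
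3. For $\|g\|\le e^{o(n)}$, and simultaneously for all tame $f$,
$$\|K\big(g(m_t-1)Kf\big)\|_*\le e^{o(n)}\zeta\langle|f|\rangle+\nu.$$

By part 1 and (4), w.h.p. $\|v_t\|\le e^{o(n)}$ up to time $\varsigma$, and there are at most $e^{o(n)}/p$ draws by then.

The next lemma shows that $H$ nearly solves a closed equation. Put $\bar H_t=\int_0^t(Ke^{-H_{t'}}-1)\,dt'$.

**Lemma 4.** Let $\mathcal G$ be a test family of functions bounded by $\sqrt n$. W.h.p. the following holds for all $t\le\varsigma$ and $\eta\le1$. If for every $t'\le t$ some $F\in\mathcal G$ satisfies $\|H_{t'}-F\|_*\le\eta$, then
$$\|H_t-\bar H_t\|_*+\|v_t-Ke^{-\bar H_t}\|_*+\|\partial_t\bar H_t-(Ke^{-\bar H_t}-1)\|\le e^{o(n)}(\zeta+\eta^2).$$

## IV. RGV Codes Beyond the Rate Condition

**Theorem 1.** Let $Q$ and $d$ be as in Section III-A. There are $c,\varepsilon_0>0$ such that, for each $\varepsilon\in(0,\varepsilon_0]$, the following holds for every fixed $\Delta<\bar d$ sufficiently close to $\bar d$.

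1. If $d$ is of negative type, then $pM_\varepsilon/n\to\varepsilon$ in probability. In particular, $\frac1n\log M_\varepsilon\to\tau$ in probability.
2. If $d$ is not of negative type, then w.h.p.
$$M_\varepsilon>\exp\Big\{n\Big(\tau+\frac{c\,\tau}{\log(1/\tau)}\Big)\Big\},$$
and the codewords drawn up to this number are distinct.

Part 1 concerns the shrinking of the pool. It does not determine when the pool becomes empty.

To see the reason for part 2, observe that the equation $\partial_tH=Ke^{-H}-1$ linearizes to $\partial_tH=-KH$. A negative eigenvalue of $K$ therefore amplifies the sampling noise, which has size about $p^{1/2}$. The noise reaches order one at time about $n\tau/(2\mu)=O(sn)$, while the pool is still large. Soon afterwards a half-space is emptied, and later codewords rarely exclude sequences deep inside the opposite half-space.

**Corollary 1.** Let $W$ have positive entries, and suppose that $d_B$ is not of negative type. Fix $Q$ and $\beta\ge1/2$. There is $c'>0$ such that, for all sufficiently small $R>0$ and a suitable $\Delta$, the RGV construction with $d=d_B$ produces $\lfloor e^{nR}\rfloor$ codewords w.h.p. Under ML decoding or the GLD, every codebook so produced satisfies
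$$-\frac1n\log P_{\rm e}\ge\max\{E_{\rm ex}(R,Q),E_{\rm CK}(R,Q)\}+\frac{c'\sqrt R}{\log(1/R)}.$$

*Proof.* By (2), the threshold with Gilbert–Varshamov rate $R$ is $\delta(R)=\bar d-\sigma\sqrt{2R}+O(R)$. Choose $\tau$ with $\tau+c\tau/\log(1/\tau)=R$, and put $\Delta=\delta(\tau)$. Theorem 1 gives the codewords.

For $\beta\ge1/2$ we have $\min\{1,\lambda^\beta\}\le\sqrt\lambda$. The union bound therefore gives $P_{\rm e}\le e^{-n(\Delta-R)}$ for both decoders. Moreover, $\Delta-R\ge\delta(R)+c'\sqrt R/\log(1/R)$.

It remains to bound both exponents by $\delta(R)$. Take $P_{XX'}=P^*$ with $I(X;X')=R$. Let $Y$ have conditional law $V_{ab}=e^{d_B(a,b)}\sqrt{W_aW_b}$ given $(X,X')=(a,b)$, where $W_a=W(\cdot|a)$. For any law $U$,
$$D(U\|W_a)+D(U\|W_b)=2D(U\|V_{ab})+2d_B(a,b).$$
By symmetry, $\mathsf g(P_{XY})=\mathsf g(P_{X'Y})$ and $D(P_{Y|X}\|W|Q)+I(X';Y|X)=\delta(R)$. This bounds $E_{\rm CK}$.

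As $R\to0$, the same identity shows that $\mathsf g(P_{XY})-\alpha(R,P_Y)$ tends to $2\beta\,\mathbb E\,D(V_{XX'}\|V_{XX''})$, with $X,X',X''$ independent of law $Q$. This limit is positive, because the rows of $W$ are not all equal. The bracket in $E_{\rm ex}$ thus vanishes for small $R$. ∎

An example is the noisy typewriter channel on $\mathbb Z_4$, with $W(y|x)=\frac{1-\eta}2 1\{y-x\in\{0,1\}\}+\frac\eta4$ and $0<\eta<1$. Opposite inputs have Bhattacharyya coefficient $b=\sqrt{\eta(2-\eta)}$. Adjacent inputs have coefficient $(1+b)/2>\sqrt b$. Hence $d_B(0,2)>2d_B(0,1)$, and the vector $(1,-1,1,-1)$ violates Definition 1.

### A. Proof of Theorem 1

#### 1) The homogeneous phase

If $\mu=0$, put $t_0=3\varepsilon n/2$. Otherwise define $t_0$ by $e^{\mu t_0}=p^{-0.1}$, so that $t_0=O(sn)$.

Apply Lemma 4 with $\mathcal G=\{0\}$. As long as $\|H_t\|_*$ and $\|\bar H_t\|$ are at most $p^{0.3}$,
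$$\partial_t\bar H_t=-K\bar H_t+O(\zeta e^{o(n)}),\qquad \|v_t-1+K\bar H_t\|_*\le\zeta e^{o(n)}.\tag{5}$$
Duhamel's formula and Lemma 2 give $\|\bar H_t\|\le\zeta e^{\mu t+o(n)}$. For $t\le t_0$, this is at most $p^{0.38}e^{o(n)}$, and Lemma 4 gives the same bound for $\|H_t\|_*$. Neither norm jumps upwards, so the threshold $p^{0.3}$ is never reached. Thus, w.h.p., $t_0<\varsigma$ and (5) holds on $[0,t_0]$.

By (4) and Lemma 3.3, for any test family of bounded functions $g$,
$$\|K(g(u_t-1))\|_*\le p^{0.37},\qquad|\langle g(u_t-1)\rangle|\le2p^{0.37}\qquad(t\le t_0).\tag{6}$$

Taking $g=1$, the pool has measure $(1+o(1))e^{-t}$, and draws occur at rate $(1+o(1))/p$. If $\mu=0$, the measure crosses $e^{-n\varepsilon}$ at time $\varepsilon n+o(1)$, after $(1+o(1))\varepsilon n/p$ draws. This proves part 1. From now on, $\mu>0$.

#### 2) The growth of the perturbation

Let $\psi_1,\psi_2,\dots$ be orthonormal eigenvectors of $\bar P$ for its eigenvalues $-\mu_l<-\mu/2$. Order them so that $\mu_l=\mu+O(n^{-1/3})$ for $l\le r$, and the remaining $\mu_l$ are bounded away from $\mu$.

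Let $\Xi$ be the test family of $n\times r$ matrices with entries in $e^{-n}\mathbb Z$ and Euclidean column norms in $[1,n]$. For $\xi\in\Xi$, with rows $\xi_i$, put
$$Z_t(y)=\sum_{l\le r}\lambda_le^{\mu_lt}\sum_i\xi_{il}\psi_l(y_i),\qquad \varrho_t^2=n\sum_{i}\sum_{l\le r}\lambda_l^2e^{2\mu_lt}\xi_{il}^2,\qquad\lambda_l=\frac{n-1}n\sqrt{\frac{p\mu_l}2}.$$
Then $\partial_tZ=-KZ$ and $\|Z_t\|\le\sqrt r\,\varrho_t$. Also $\partial_t\log\varrho_t=\mu+O(n^{-1/3})$, and $\varrho_t=p^{1/2}e^{\mu t+o(n)}$ for $t\le n$.

By (3) and Hoeffding's inequality, for every $x$,
$$|Z_t(y)+\mu Z_t(x)|\le n^{-1/4}\varrho_t\quad\text{for all but a fraction }e^{-n^{1/3}}\text{ of }y\in B(x).\tag{7}$$

**Lemma 5.** There are a constant $\chi\in(0,\tau/50]$ and a random $\xi\in\Xi$, determined at time $t_0$, with the following properties.

1. W.h.p., $\|\bar H_{t_0}+Z_{t_0}\|\le\varrho_{t_0}e^{-\chi n}$.
2. W.h.p., every codeword $x$ drawn by time $\varsigma$ satisfies $|\sum_i\xi_{il}\psi_l(x_i)|\le Csn$ for all $l\le r$.
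3. For every almost everywhere continuous $f$ of polynomial growth, $\frac1n\sum_if(\xi_i)\to\mathbb Ef(\xi_*)$ in probability, where $\xi_*$ is standard normal in $\mathbb R^r$.

For $\xi\in\Xi$, let $F_t$ solve the deterministic equation
$$\partial_tF=Ke^{-F}-1,\qquad F_{t_0}=-Z_{t_0}.$$

**Lemma 6.** There is $b_0>0$ for which the following holds uniformly over $\Xi$ when $n$ is large. Define $t_1,t_2$ by $\varrho_{t_1}=n^{-b_0}$ and $\varrho_{t_2}=n^{b_0}$, and put $z=Z_{t_2}/\varrho_{t_2}$.

1. On $[t_0,t_1]$, we have $\|F_t\|=O(\varrho_t)$.
2. On $[t_0,t_2]$, both $\|F_t\|$ and $\|e^{-F_t}\|$ are at most $n^{1/20}$.
3. For each fixed $\ell>0$, we have $F_{t_2}\le0$ on $\{z\ge\ell\}$ and $F_{t_2}\ge5\log n$ on $\{z\le-\ell\}$.

Note that $t_2=(\tau/(2\mu)+o(1))n=O(sn)$. We now take $\xi$ from Lemma 5.

**Proposition 1.** W.h.p., $t_2<\varsigma$ and $\|H_{t_2}-F_{t_2}\|_*=o(1)$.

*Proof.* Let $\mathcal G$ consist of $0$ and the functions $F_t$, for all $\xi\in\Xi$ and $t\in[t_0,t_2]\cap e^{-n}\mathbb Z$. Put $U_t=\bar H_t-F_t$.

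Consider the times up to which both $\|U_t\|$ and $\|H_t-F_t\|_*$ stay at most $\varrho_te^{-2\chi n/3}$. On this interval, the error in Lemma 4 is at most
$$e^{o(n)}\big(\zeta+\varrho_t^2e^{-4\chi n/3}\big)\le\varrho_te^{-\chi n+o(n)}.$$

Define $t_*$ by $\varrho_{t_*}=e^{-n^{3/4}}$. For $t\le t_*$,
$$\partial_tU=-KU+O(\varrho_t\|U\|)+O(\varrho_te^{-\chi n+o(n)}).$$
Lemma 2 gives $\|e^{-tK}\|\le e^{\mu t+n^{0.7}}$, and $e^{n^{0.7}}\int_{t_0}^{t_*}\varrho_t\,dt=o(1)$. Duhamel's formula and Gronwall's inequality therefore give
$$\|U_t\|\le\varrho_te^{-\chi n+o(n)}.\tag{8}$$

The remaining interval $[t_*,t_2]$ has length $O(n^{3/4})$. On it, $\|Ke^{-\bar H}-Ke^{-F}\|\le2n^{1/20}\|U\|$. Gronwall's inequality loses only a factor $e^{o(n)}$, so (8) persists.

By Lemma 4, the same bound holds for $\|H_t-F_t\|_*$. The threshold $\varrho_te^{-2\chi n/3}$ is thus never reached. ∎

#### 3) A half-space is emptied

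Write $u,v,m,F$ for their values at time $t_2$. By (4) and Proposition 1, $u=(1+o(1))me^{-F}$ outside $\mathcal E_{t_2}$. Lemma 3.1 gives $v\le6Ke^{-F}+\nu$ everywhere. With (7) and Lemma 6, it follows that for each fixed $\ell>0$,
$$\|v\|\le n^{1/10},\qquad v\le n^{-4}\text{ on }\{z\ge\ell\}.\tag{9}$$

Put $t_3=t_2+2\log n$, and condition on the history up to $t_2$. The draws in $(t_2,t_3]$ are contained in a Poisson process with intensity $n^2u(y)/(p|T|)$ at $y$. For $\phi\ge0$, the decrease of $\langle\phi u1_{A_t}\rangle$ over this interval is therefore at most a Poisson sum $\Lambda_\phi$ of terms $\langle\phi u1_{B(y)}\rangle$. Its mean is
$$\mathbb E\Lambda_\phi=n^2\langle\phi uv\rangle.\tag{10}$$

**Proposition 2.** W.h.p., $A_{t_3}\cap\{z\le-s^2\}$ has negligible measure.

*Proof.* Fix $x\notin\mathcal E_{t_2}$ with $z(x)\le-s^2$. Put $T_+=\{z\ge\mu s^2/2\}$ and $\phi=k_x1_{T_+}$. By (7), Lemma 6 and Lemma 3.3 with $g=1_{T_+}$, we have $\langle\phi u\rangle\ge1/2$. By (9) and (10), $\mathbb E\Lambda_\phi\le1/n$.

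A Poisson point falls in $N(x)$ with negligible probability. Every other point contributes at most $p^{0.8}$, by the definition of $\varsigma$ and (4). The Chernoff bound with parameter $p^{-0.8}$ gives $\mathbb P(\Lambda_\phi\ge1/4)\le\nu$.

If $\Lambda_\phi<1/4$, then $v_t(x)\ge e^{t-t_2}/4$ on $[t_2,t_3]$. Since $1\{x\in A_t\}\exp\int_{t_2}^tv_{t'}(x)\,dt'$ is a martingale,
$$\mathbb P(x\in A_{t_3})\le\nu+e^{-(n^2-1)/4}.$$
Average over $x$ and apply Markov's inequality. ∎

#### 4) The opposite half-space survives

We construct a weight $w$ on $\{z>0\}$ of which each later codeword removes much less than a fraction $p$.

By Lemma 5.3, we can write $z(y)=\frac1n\sum_if_i(y_i)$, where
$$f_i=\sum_l\omega_l\xi_{il}\psi_l,\qquad\sum_l\omega_l^2=1+o(1),\qquad\sum_i\mathbb E_Qf_i^2=n.$$
In particular, $\|f_i\|\le C|\xi_i|$. Choose $L=C\sqrt{\log(1/s)}$ so that $\mathbb E[|\xi_*|^2;|\xi_*|>L]\le s^3$, and put $\hat f_i=f_i1\{|\xi_i|\le L\}$. Lemma 5.3 gives, w.h.p.,
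$$\sum_i\|f_i-\hat f_i\|\le s^2n,\quad\sum_i(\|f_i\|+\|f_i\|^4)\le Cn,\quad\sum_i\mathbb E_Q\hat f_i^2\ge0.9n,\quad\Big\|\sum_i\hat f_i\Big\|=o(n).\tag{11}$$

Choose $\gamma=c/L$ so that $\gamma\|\hat f_i\|\le1/2$, and define
$$w(y)=1\{z(y)\ge s^2\}\prod_i\big(1+\gamma\hat f_i(y_i)\big).$$
As $\xi$ ranges over the members of $\Xi$ for which these properties hold, the functions $w$ form a test family. Also $\|w\|\le e^{C\gamma n}$, and $\gamma\to0$ as $s\to0$.

*The total weight.* We claim that $e^{-o(n)}\le\langle w\rangle\le n^C$. The upper bound follows from $Q^n(T)\ge n^{-C}$.

For the lower bound, draw $y$ from the product law $\prod_iQ(y_i)(1+\gamma\hat f_i(y_i))$. By (11), w.h.p. $z(y)\ge0.8\gamma$ and the type of $y$ is $Q+o(1)$. Changing $o(n)$ letters moves $y$ into $T$. This changes $z(y)$ by $o(1)$, by the Cauchy–Schwarz inequality, and changes the probability of $y$ by a factor $e^{o(n)}$. The map is at most $e^{o(n)}$-to-one, which proves the claim.

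*The weight of a ball.* We have $P^*\hat f_i=-\mu\hat f_i+o(1)$, so (3) gives
$$\langle w1_{B(x)}\rangle\le e^{o(n)}p\prod_i(1-\mu\gamma\hat f_i(x_i)).$$
Since $\log(1-a)\le-a-a^2/4$ for $|a|\le1/2$,
$$\langle w1_{B(x)}\rangle\le p\exp\Big\{-n\mu\gamma\big(z(x)-s^2\big)-\frac{\mu^2\gamma^2}4\sum_i\hat f_i(x_i)^2+o(n)\Big\}.\tag{12}$$

*The weight left at time $t_3$.* Let $S=\{|z|>Cs\}$, with $C$ large. Hoeffding's inequality and (2) give $\langle1_S\rangle\le p^3$. By Lemma 5.2, no codeword is drawn from $S$ by time $t_2$. For $x\notin S$, the right side of (12) is at most $p\,e^{Cs^2\gamma n}\le p^{0.99}$.

Lemma 3.2 now gives $\langle wm\rangle\ge e^{-o(n)}$. Since $F\le0$ on the support of $w$, also $\langle wu\rangle\ge e^{-o(n)}$. By (9), (10) and Markov's inequality, w.h.p.
$$\Omega:=\langle wu1_{A_{t_3}}\rangle\ge e^{-o(n)}.$$

*The remaining draws.* Call $x$ *good* if $z(x)\ge-s^2$ and $\sum_i\hat f_i(x_i)^2\ge n/2$. Independent nonnegative variables satisfy
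$$\mathbb P\Big(\sum_i(Y_i-\mathbb EY_i)\le-\lambda\Big)\le\exp\Big\{-\lambda^2\Big/2\sum_i\mathbb EY_i^2\Big\}.$$
With (11), this shows that the second condition fails on a set of measure at most $e^{-cn}$, where $c$ does not depend on $s$. We may assume that $c_0$ was chosen below this constant. By Proposition 2, the members of $A_{t_3}$ that are not good then have negligible measure.

Note that $s^2/(\mu\gamma)\to0$ as $s\to0$. By (4), Lemma 3.1 and (12), drawing a good $x$ decreases $\langle wu1_{A_t}\rangle$ by at most
$$\langle wu1_{B(x)}\rangle\le p\,e^{-n\mu^2\gamma^2/10+o(n)}.\tag{13}$$

Put $M=\lceil e^{n(\tau+\mu^2\gamma^2/20)}\rceil$. While $\langle wu1_{A_t}\rangle\ge\Omega/2$, the pool has measure at least
$$e^{-t_2-C\gamma n-o(n)}\ge e^{-\varepsilon n}.$$
During that period, the probability that one of the next $M$ draws is not good is at most $Me^{\varepsilon n}\nu=o(1)$. By (13), $M$ good draws remove only $o(\Omega)$. Hence $M_\varepsilon>M$ w.h.p.

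A repetition among the first $M$ codewords has probability at most $M^2e^{\varepsilon n}/|T|+o(1)=o(1)$. Finally, $\mu\ge cs$ and (2) give $\mu^2\gamma^2/20\ge c\tau/\log(1/\tau)$. This proves Theorem 1. ∎

## V. Conclusions

For additive distances at low rates, the RGV construction passes the Gilbert–Varshamov rate with a large pool exactly when the distance is not of negative type. The law of the codebook is invariant under permutations of the coordinates, but each realization selects its own half-space.

We have not determined the final rate, and our lower bound is probably not tight. At general rates, the perturbation needs time $n\tau/(2\mu)$ to grow, while the pool should last for time $nH_{P^*}(X'|X)$. This suggests $2\mu H_{P^*}(X'|X)>\tau$ as the general condition for symmetry breaking, which we leave as a conjecture.

## Appendix A. Proof of Lemma 1

By (1), $\prod_i\kappa(x_i,y_i)\ge e^{n\tau}$ for $y\in B(x)$. Averaging over $y$ gives $p\le n^Ce^{-n\tau}$. Some joint type with marginals $Q$ and distance at most $\Delta$ lies within $O(1/n)$ of $P^*$. This gives $p\ge n^{-C}e^{-n\tau}$, and (3) follows.

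Put $G(a,a')=\mathbb E\,\tilde d(a,X)\tilde d(a',X)$. Call $x$ and $x'$ near if $\sum_iG(x_i,x_i')>10^{-3}\sigma^2n$. Since $\mathbb E\,G(a,X)=0$, property 1 follows from Hoeffding's inequality.

We have $\kappa=1-s\tilde d+O(s^2)$ and $\mathbb E\,\kappa(a,X)=1$. Hence
$$\mathbb E\prod_{l\le j}\kappa(a_l,X)=1+s^2\sum_{l<l'}G(a_l,a_{l'})+O(s^3).$$
By (3), the average in property 2 is at most $n^C\exp\{n(0.003s^2\sigma^2+O(s^3))\}$. By (2), this is at most $p^{-0.01}$. ∎

## Appendix B. Proof of Lemma 2

Let $y$ be uniform on $B(x)$. By (3), the joint type of $(x,y)$ is within $n^{-1/3}$ of $P^*$ except with probability $O(1/n)$. Given that type, $y$ is uniform on a conditional type class. This proves part 1, with $\bar P$ the mean conditional type. It also shows that any fixed number of coordinates of $y$ are asymptotically independent with laws $P^*(\cdot|x_i)$, uniformly in $x$.

*Part 2.* Related estimates appear in [19]. Suppose that eigenvalues on $\mathcal L^\perp$ converge to $\theta\ne0$ along a subsequence. Since $K$ commutes with permutations of the coordinates, each eigenspace contains a Specht module $S^\lambda$.

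We use three facts [20]:

- $\lambda$ has at most $|\mathcal X|$ rows;
- some nonzero vector of $S^\lambda$ changes sign under each of $\lambda_2$ disjoint transpositions;
- some nonzero vector of $S^\lambda$ is fixed by all permutations of $\lambda_1$ coordinates.

Suppose that $\lambda_2\ge j$. An eigenfunction $f$ then vanishes whenever one of $j$ disjoint pairs of coordinates carries equal letters. For $y$ uniform on $B(x)$ and small $s$, each pair does so with limiting probability at least $1/(2|\mathcal X|)$. Therefore
$$\|Kf\|\le\big((1-1/(2|\mathcal X|))^j+o(1)\big)\|f\|.$$
Since $\theta\ne0$, it follows that $\lambda_2$ is bounded, and hence so is $n-\lambda_1$.

We can thus choose an eigenfunction of a fixed number $j'$ of coordinates. On such functions, $K$ converges to $(P^*)^{\otimes j'}$, and the inner product converges to that of $Q^{j'}$. A normalized limit is an eigenfunction orthogonal to all functions of one coordinate. So $\theta$ is a product of at least two nontrivial eigenvalues of $P^*$, and $\theta\ge-Cs\mu\ge-\mu/4$.

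*Part 3.* Put $J=\lceil\log n\rceil$. For small $s$, we have $(P^*)^J(b|a)\le(1+1/n)Q(b)$. By (3), all entries of $K^J$ are at most $n^{CJ}/|T|$. Hence $\|K^Jf\|\le n^{CJ}\langle f^2\rangle^{1/2}$.

Taylor's theorem gives
$$e^{-t\lambda}=\sum_{j<J}\frac{(-t\lambda)^j}{j!}+\lambda^J\rho(\lambda),\qquad|\rho(\lambda)|\le t^Je^{\theta t}\quad(\lambda\ge-\theta).$$
Bound the finite sum using $\|K\|=1$, and bound $\rho(K)f$ in $L^2$.

*Part 4.* Functions of $j$ given coordinates form a $K$-invariant space of bounded dimension. By symmetry, the characteristic polynomial of $K$ on that space annihilates all functions of degree at most $j$. Its roots $\theta_i$ lie in $[-1.05\mu,1]$.

Newton interpolation at these roots writes $e^{-tK}f$ as a bounded number of terms $c_i\prod_{i'<i}(K-\theta_{i'})f$, with $|c_i|\le t^ie^{1.05\mu t}$. Each factor has norm at most $2$. ∎

## Appendix C. Proof of Lemma 3

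*Part 1.* Put $k=n^3$. Before $\varsigma$, two sequences that are not near leave $A_t\setminus\mathcal E_t$ simultaneously at rate at most $p^{0.8}$, by (4). Consider at most $k$ sequences, no two of them near. By the Bonferroni inequality, the product of their martingales, multiplied by $e^{-tk^2p^{0.8}}$, is a supermartingale up to $\varsigma$. The product therefore has expectation at most $2$ at time $\varsigma$.

Expand $\langle\phi m_\varsigma\rangle^k$ as an average over $y^1,\dots,y^k$. Whenever $y^j$ is near an earlier sequence, replace $m_\varsigma(y^j)$ by its tame upper bound $\bar m$. Averaging over $y^k,\dots,y^1$ in turn gives
$$\mathbb E\langle\phi m_\varsigma\rangle^k\le2\big(\langle\phi\rangle+k\bar m\|\phi\|e^{-c_0n}\big)^k.$$
By Doob's inequality, part 1 fails for $\phi$ with probability at most $2\cdot3^{-k}$. A union bound over the family completes the proof.

Taking $\phi=1_{B(x)}1_{B(x')}$ and using Lemma 1 excludes the fourth cause of $\varsigma$. The third is excluded because the rate of draws is at most $e^{2.5\varepsilon n}$.

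*Part 2.* Apply part 1 to $1$, $1_S$, $|\phi|$ and $|\phi|1_{B(y)}$. The martingale $\langle\phi(m_t-1)\rangle$ is the compensated sum of its jumps.

Draws outside $S$ cause jumps of size at most $4p^{0.99}$, at total rate at most $e^{o(n)}/p$. By Freedman's inequality, their compensated sum stays below $\zeta/2$ except with probability $\exp(-p^{-0.01})$.

Draws from $S$ have rate at most $e^{o(n)}p^2$ and cause jumps of size at most $4p^{-0.1}$. Their compensator is thus at most $p$. Until the first such draw, it is their only contribution.

*Part 3.* For $x,x'$ not near, apply part 2 with $\phi=gk_xk_{x'}/\|g\|$ and $S=N(x)\cup N(x')$. Lemma 1 verifies the hypotheses. If $x,x'\notin\mathcal E_t$, then no codeword lies in $S$.

Now $K(g(m_t-1)Kf)(x)$ is the average over $x'$ of $f(x')\langle gk_xk_{x'}(m_t-1)\rangle$. The points $x'\in\mathcal E_t\cup N(x)$ contribute $\nu$. ∎

## Appendix D. Proof of Lemma 4

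By (4), $v_t-Ke^{-H_t}=K((m_t-1)e^{-H_t})+\nu$. Outside $\mathcal E_t$,
$$e^{-H_t}=e^{-F}(1+F)-e^{-F}H_t+O(e^{\sqrt n}\eta^2).$$
Moreover, $H_t=Kf$, where $f=\int_0^t(u_{t'}-1)\,dt'$ satisfies $\langle|f|\rangle\le e^{o(n)}$.

Lemma 3.3 therefore applies to the first two terms, with $g=e^{-F}(1+F)$ and $g=e^{-F}$. For the third, Lemma 3.1 gives $K(m_t+1)\le5$. Thus
$$\|v_t-Ke^{-H_t}\|_*\le e^{o(n)}(\zeta+\eta^2).$$

The same bound holds at earlier times, and $\mathcal E_t$ is increasing. Integration gives the bound on $\|H_t-\bar H_t\|_*$.

Finally, $e^{-H_t}$ and $e^{-\bar H_t}$ are tame, and $e^{-H_t}\le e^{\sqrt n}$ outside $\mathcal E_t$. Hence $\|Ke^{-H_t}-Ke^{-\bar H_t}\|\le e^{o(n)}(\zeta+\eta^2)$, which gives the other two bounds. ∎

## Appendix E. Proof of Lemma 5

Put $\phi_{il}(y)=\psi_l(y_i)$, so that $K\phi_{il}=-\mu_l\phi_{il}$. The inner product $\langle\phi_{il}\phi_{i'l'}\rangle$ vanishes for $l\ne l'$. For $l=l'$, it equals $1$ if $i=i'$ and $-1/(n-1)$ otherwise. We use (6) for the constant $1$, these functions and their pairwise products.

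*The equation of one mode.* Put $h=v-1$. Then $du=-uh\,dt+d\mathcal M$, where $\mathcal M$ is a martingale that jumps by $-u1_{B(y)}$ when $y$ is drawn. For $\phi=\phi_{il}$ and $b=\langle\phi u\rangle$,
$$db=(\mu_lb-q)\,dt+\langle\phi\,d\mathcal M\rangle,\qquad q=\langle\phi(u-1)K(u-1)\rangle.\tag{14}$$

We claim that $|q|\le p^{0.7}$ on $[0,t_0]$, w.h.p. for all $i,l$. Put $h'=\phi h+K(\phi(u-1))$, so that $\|h'\|_*=O(p^{0.37})$ by (6). By the product rule, $q$ is the sum of three terms.

- The drift $-\int\langle h'uh\rangle\,dt$ is $O(np^{0.74})$.
- The martingale $\int\langle h'\,d\mathcal M\rangle$ has jumps at most $p^{1.36}$ and predictable variation at most $p^{1.7}$. It stays below $p^{0.8}$ by Freedman's inequality.
- Each draw $y$ contributes $\langle\phi u1_{B(y)}K(u1_{B(y)})\rangle$. Here $K(u1_{B(y)})\le p^{0.9}e^{o(n)}$ outside $N(y)$, so the contribution is at most $p^{1.9}e^{o(n)}$. The total is at most $p^{0.9}e^{o(n)}$.

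This proves the claim.

*The noise.* Define
$$\xi_{il}(t)=\Big(\frac{p\mu_l}2\Big)^{-1/2}\int_0^{t\wedge t_0}e^{-\mu_lt'}\langle\phi_{il}\,d\mathcal M_{t'}\rangle.$$
Let $\xi$ be the matrix of the $\xi_{il}(t_0)$ with $l\le r$, rounded to $e^{-n}\mathbb Z$. If this matrix is not in $\Xi$, choose $\xi\in\Xi$ arbitrarily.

The jumps of $\xi_{il}$ are at most $p^{1/2}e^{o(n)}$. By (6), the predictable covariation of $\langle\phi_{il}\mathcal M\rangle$ and $\langle\phi_{i'l'}\mathcal M\rangle$ grows at rate
$$p\,\langle u\,K(u\phi_{il})\,K(u\phi_{i'l'})\rangle=p\big(\mu_l\mu_{l'}\langle\phi_{il}\phi_{i'l'}\rangle+O(p^{0.36})\big).$$
The martingale central limit theorem shows that any two rows of $\xi$ are asymptotically independent standard normal vectors.

For a unit vector $e\in\mathbb R^n$, the martingale $\sum_ie_i\xi_{il}(t)$ has predictable variation at most $2$. Hence
$$\mathbb P\Big(\sup_t\Big|\sum_ie_i\xi_{il}(t)\Big|\ge\lambda\Big)\le2e^{-\lambda^2/5}\qquad(\lambda\le n).\tag{15}$$
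A union bound over a net of the sphere shows that, w.h.p., every column of $\xi(t)$ has norm at most $C\sqrt n$ at all times.

The rows are exchangeable. The two-row limit and Chebyshev's inequality therefore give weak convergence of their empirical law. The bound (15) supplies uniform integrability. This proves part 3, and shows that the rounded matrix lies in $\Xi$ w.h.p.

*Part 1.* Let $\Pi$ be the orthogonal projection onto the eigenspaces of $K$ with eigenvalues below $-\mu/2$. By Lemma 2,
$$\Pi f=\frac{n-1}n\sum_{i,l}\langle f\phi_{il}\rangle\phi_{il},$$
so $\Pi$ has norm $O(n)$. By (5) and Lemma 2.3,
$$\|(I-\Pi)\bar H_{t_0}\|\le\zeta e^{\mu t_0/2+o(n)}=p^{0.43}e^{o(n)}.$$
Pairing the second estimate in (5) with $\phi_{il}$ gives $\langle\bar H_{t_0}\phi_{il}\rangle=-\langle u_{t_0}\phi_{il}\rangle+O(\zeta e^{o(n)})$. By (14),
$$\langle u_{t_0}\phi_{il}\rangle=e^{\mu_lt_0}\Big(\sqrt{p\mu_l/2}\;\xi_{il}(t_0)+O(p^{0.7})\Big).$$
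The terms with $l\le r$ make up $-Z_{t_0}$. All other terms are exponentially smaller than $\varrho_{t_0}=p^{0.4}e^{o(n)}$.

*Part 2.* Put $S_t(x)=\sum_i\xi_{il}(t)\psi_l(x_i)$. For $C$ large, Hoeffding's inequality shows that $\{|S_t|>Csn\}$ lies in a set of measure at most $p^3$. By rounding the coefficients, this set can be taken from a test family. By Lemma 3.1, draws from it occur at rate at most $p^2e^{o(n)}$. So, w.h.p., every codeword $x$ satisfies $|S_t(x)|\le Csn$ just before the time $t$ at which it is drawn.

The jump at that time is $o(1)$. The vector $(\psi_l(x_i))_i$ has norm $\sqrt n$, and the argument for (15) applies from time $t$ onwards. Hence the later change of $S(x)$ exceeds $Csn$ with probability at most $p^2$. A union bound over the first $p^{-1.1}$ draws completes the proof. ∎

## Appendix F. Proof of Lemma 6

In this appendix, constants may depend on $s$. The solution exists for all times because $\partial_tF\ge-1$.

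*Step 1: an expansion.* Let $\mathcal P_j$ consist of the time-dependent functions of degree at most $j$ that satisfy
$$|f_t|\le C(|Z_t|^j+n^{-a}\varrho_t^j)$$
for some constants $C,a>0$. Products satisfy $\mathcal P_j\mathcal P_{j'}\subset\mathcal P_{j+j'}$. By (7),
$$K|Z_t|^j\le\mu^j|Z_t|^j+Cn^{-1/4}\varrho_t^j,\tag{16}$$
so $K$ preserves $\mathcal P_j$.

For $j\ge2$, the map $f\mapsto\int_0^{t-t_0}e^{-\theta K}f_{t-\theta}\,d\theta$ also preserves $\mathcal P_j$. To see this, assume $a\le1/4$ and split the integral at $\theta_0=\frac a2\log n$.

For $\theta\ge\theta_0$, Lemma 2.4 bounds the integrand by $C\varrho_t^je^{-0.7\mu\theta}$. The integral over this range is at most $C\varrho_t^j$ times a negative power of $n$.

For $\theta\le\theta_0$, we have $\|Z_{t-\theta}-e^{-\mu\theta}Z_t\|\le n^{-1/4}\varrho_{t-\theta}$. Also $|e^{-\theta K}f|\le e^{\theta K}|f|$. Iterating (16) bounds the integrand by
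$$Ce^{-(j\mu-\mu^j)\theta}|Z_t|^j+Cn^{-a/2}\varrho_t^j,$$
which has an integral of the required form.

Put $J=\lceil10/\mu\rceil$ and $F^{(1)}=-Z$. For $2\le j\le J$, let $F^{(j)}$ solve
$$\partial_tF^{(j)}=-KF^{(j)}+KG^{(j)},\qquad F^{(j)}_{t_0}=0,$$
where $G^{(j)}$ is the coefficient of $\lambda^j$ in $\exp(-\sum_{i<j}\lambda^iF^{(i)})$. By induction, $F^{(j)}\in\mathcal P_j$, with a common $a>0$.

Put $b=\frac12\min\{a,1/6\}$ and $b_0=b/J$. On $[t_0,t_1]$, the sum $\sum_jF^{(j)}$ solves the equation for $F$ up to $O(\varrho_t^{J+1})$. The right side of that equation is $2$-Lipschitz near zero, and $(J+1)\mu>10$. Gronwall's inequality gives $\|F-\sum_jF^{(j)}\|=O(\varrho_t^{J+1})$. This proves part 1, and also gives, for some $C_1\ge1$,
$$|F_{t_1}+Z_{t_1}|\le C_1Z_{t_1}^2+o(n^{-b}).\tag{17}$$

We have $t_2-t_1\le(b/5+o(1))\log n$, with $b\le1/12$. Since $\partial_tF\ge-1$, it follows that $e^{-F}\le2n^{1/50}$ on $[t_1,t_2]$. Inserting this in the equation gives part 2.

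*Step 2: sequences with a small perturbation.* On $[t_1,t_2]$, put
$$Y_t=e^{\mu(t-t_2)}Z_{t_2},\qquad U=F+Y,\qquad\delta_t=n^{-b}e^{3(t-t_1)}.$$
Then $n^{-1/6}\le\delta_t=o(1)$. By (7), all but a fraction $e^{-n^{1/3}}$ of $y\in B(x)$ satisfy $|Y_t(y)+\mu Y_t(x)|\le n^{-1/5}$. By part 2, the other $y$ contribute $o(n^{-1})$ to the averages below. In particular,
$$\partial_tU=K(e^{Y-U}-1-Y)+O(n^{-1/5}).$$

Put $z_0=1/(8C_1)$. We claim that
$$|U_t|<C_1Y_t^2+\delta_t\quad\text{on }\{|Y_t|\le z_0\}.\tag{18}$$
It holds at $t_1$ by (17), since $\|Y_{t_1}-Z_{t_1}\|\le n^{-1/4}$.

The region in (18) shrinks with time. At a first failure, equality therefore holds at some $x$, and the weak inequality holds throughout the region. The typical members of $B(x)$ lie in the region, where $|e^{Y-U}-1-Y|\le Y^2+2|U|$. As $\mu\le1/2$,
$$|\partial_tU(x)|\le(1+2C_1)\mu^2Y(x)^2+2\delta_t+O(n^{-1/5})<2\mu C_1Y(x)^2+3\delta_t.$$
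The last expression is the derivative of the right side of (18), which is a contradiction.

*Step 3: propagation of signs.* Put $z_1=\mu z_0/2$. We claim that
$$F_t\operatorname{sgn}Y_t\le-z_1/2\quad\text{on }\{|Y_t|\ge z_1\}.\tag{19}$$
This is vacuous at $t_1$. Where $|Y_t|\le z_0$, it follows from (18), with strict inequality.

Suppose that (19) holds at time $t$, and let $|Y_t(x)|\ge z_0$. A typical $y\in B(x)$ has $|Y_t(y)|\ge z_1$, and $Y_t(y)$ has the sign opposite to $Y_t(x)$. The equation for $F$ then gives
$$\partial_tF_t(x)\operatorname{sgn}Y_t(x)\le-z_1/4.\tag{20}$$
So (19) cannot fail for a first time, and (20) holds throughout.

Fix $\ell>0$. A sequence with $z\ge\mu\ell/2$ has $Y_t\ge z_0$ for all $t\ge t_2-\frac{b_0}{2\mu}\log n$. By (19) and (20), it satisfies $F_t\le-c\log n$ on $[t_2-1,t_2]$, for some $c>0$. This gives the first assertion of part 3.

If $z(x)\le-\ell$, almost all of $B(x)$ consists of such sequences. Hence $\partial_tF_t(x)\ge n^c/2-1$ on $[t_2-1,t_2]$. With (19), this gives $F_{t_2}(x)\ge5\log n$. ∎

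## References

[1] A. Somekh-Baruch, J. Scarlett and A. Guillén i Fàbregas, "Generalized random Gilbert-Varshamov codes," *IEEE Trans. Inf. Theory*, vol. 65, 2019.

[2] L. V. Truong and A. Guillén i Fàbregas, "Generalized random Gilbert-Varshamov codes: Typical error exponent and concentration properties," arXiv:2211.12238, 2022.

[3] R. G. Gallager, "A simple derivation of the coding theorem and some applications," *IEEE Trans. Inf. Theory*, vol. 11, 1965.

[4] I. Csiszár and J. Körner, "Graph decomposition: A new key to coding theorems," *IEEE Trans. Inf. Theory*, vol. 27, 1981.

[5] N. Merhav, "The generalized stochastic likelihood decoder: Random coding and expurgated bounds," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

[6] J. Lauer and N. Wormald, "Large independent sets in regular graphs of large girth," *J. Combin. Theory Ser. B*, vol. 97, 2007.

[7] P. Bennett and T. Bohman, "A note on the random greedy independent set algorithm," *Random Structures Algorithms*, vol. 49, 2016.

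[8] M. Campos, M. Jenssen, M. Michelen and J. Sahasrabudhe, "A new lower bound for sphere packing," arXiv:2312.10026, 2023.

[9] T. Jiang and A. Vardy, "Asymptotic improvement of the Gilbert-Varshamov bound on the size of binary codes," *IEEE Trans. Inf. Theory*, vol. 50, 2004.

[10] A. Poyarkov, "Random packing by cubes," *J. Math. Sci.*, vol. 146, 2007.

[11] T. Bohman, C. Cooper, A. Frieze, R. Martin and M. Ruszinkó, "On randomly generated intersecting hypergraphs," *Electron. J. Combin.*, vol. 10, 2003.

[12] F. Jelinek, "Evaluation of expurgated bound exponents," *IEEE Trans. Inf. Theory*, vol. 14, 1968.

[13] X. Wang, A. J. Budkuley, A. Bogdanov and S. Jaggi, "When are large codes possible for AVCs?" *Proc. IEEE ISIT*, 2019; Y. Zhang, A. J. Budkuley and S. Jaggi, "Generalized list decoding," arXiv:1909.04264, 2019.

[14] N. C. Wormald, "Differential equations for random processes and random graphs," *Ann. Appl. Probab.*, vol. 5, 1995.

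[15] C. N. Likos, A. Lang, M. Watzlawek and H. Löwen, "Criterion for determining clustering versus reentrant melting behavior for bounded interaction potentials," *Phys. Rev. E*, vol. 63, 2001.

[16] E. Grenier, "On the nonlinear instability of Euler and Prandtl equations," *Comm. Pure Appl. Math.*, vol. 53, 2000.

[17] D. A. Freedman, "On tail probabilities for martingales," *Ann. Probab.*, vol. 3, 1975; for continuous time, S. van de Geer, "Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes," *Ann. Statist.*, vol. 23, 1995.

[18] R. Rebolledo, "Central limit theorems for local martingales," *Z. Wahrsch. Verw. Gebiete*, vol. 51, 1980.

[19] M. Braverman, S. Khot, N. Lifshitz and D. Minzer, "An invariance principle for the multi-slice, with applications," *Proc. IEEE FOCS*, 2021.

[20] B. E. Sagan, *The Symmetric Group*, 2nd ed., Springer, 2001, Ch. 2.
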